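\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{Ex}{Example}[section]
\newtheorem{Ass}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title[An orbit criterion for total controllability]{An orbit criterion for the total controllability of semilinear transport systems with delay and non-instantaneous impulses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Total controllability, transport equation, delay, non-instantaneous impulse, measurable invariant graph}
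\subjclass[2020]{93B05, 35L60, 34K35, 37A20}

\begin{abstract}
We consider systems of transport equations carried by one volume-preserving flow $\Phi$ on a closed manifold, with internal control, non-instantaneous impulses and a nonlocal condition at the target times. The nonlinearity is bounded, Borel in time and space, Lipschitz in the state, and acts pointwise on the present state and on the state delayed by $\beta$. Assume that the linear part is exactly controllable on every active interval. We prove that total controllability in $L^2$ holds for all such nonlinearities, of any size, if and only if almost every orbit of $\Phi_\beta$ is finite or contains a point whose local control time is less than $\beta$. For a class of integro-differential systems, when the flow has no rest points and the local control time is bounded away from zero, the criterion is that almost every flow line is closed. Finally, we construct a smooth autonomous system on the circle which, for $\beta\in[1/20,3/20]$, is totally controllable exactly when $\beta$ is rational.
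\end{abstract}
\maketitle

\section{Introduction}\label{intro}

Substances carried by a flow, such as a drug in the circulation or a population in a current, often react with a time lag. Their evolution may also be interrupted by interventions of positive duration, which are modelled by the non-instantaneous impulses of Hern\'andez and O'Regan \cite{HO}. For such systems one asks for total controllability \cite{CK,KSAD}. This means that one control brings the state to a prescribed target at the end of every interval on which the differential equation is active.

A basic question is whether a bounded nonlinearity can destroy the controllability of the linear part. In \cite{Lu}, Lukes showed that it cannot in finite dimensions. The fixed point argument behind this result needs compactness. In infinite dimensions the semigroup cannot supply it, since Triggiani \cite{Tr} proved that a compact semigroup with a bounded control operator is never exactly controllable. Global results therefore rest on other features. Zuazua \cite{Zu} used the compactness of the nonlinear term in the wave equation, Zawiski \cite{Za} imposed one-sided Lipschitz and condensing conditions, and Zhang and Li \cite{ZL} used Carleman estimates for the Schr\"odinger equation. In \cite{KSAD}, Kumar, Singh, Arora and Dabas obtained total controllability of functional and integro-differential equations from the contraction principle, under a smallness condition on the Lipschitz constants. Their model is a transport equation with a pointwise delay term such as $k_0\sin z(t-\beta,x)$. Transport does not smooth, so this is a natural setting in which to decide whether smallness is needed.

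For linear transport systems with a common velocity on the circle, Alabau-Boussouira, Coron and Olive \cite{ACO} characterized exact controllability along characteristics. They deduced local results for semilinear systems without delay. Chitour, Mazanti and Sigalotti \cite{CMS} found that an irrational rotation governs the controllability of certain linear difference equations. The linear one-dimensional theory is surveyed in \cite{HuO}. We know of no necessary and sufficient condition for the global problem with pointwise delayed nonlinearities. This article gives one for the system
\begin{equation}\label{sys}
\left\{
\begin{aligned}
&\partial_tz+V\cdot\nabla z=C(x)z+B(x)u+F\big(t,x,z(t,x),z(t-\beta,x)\big),\\
&\hspace{5.5cm} t\in(\lambda_j,\theta_{j+1}],\ j=0,\dots,n,\\
&z(t)=\nu_j(t,z(\theta_j)),\quad t\in(\theta_j,\lambda_j],\ j=1,\dots,n,\\
&z(t)=\phi(t),\quad t\in[-\beta,0),\\
&z(0)=\phi(0)+\nu\big(z(\theta_1),\dots,z(\theta_{n+1})\big).
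\end{aligned}\right.
\end{equation}
Here $x$ lies in a closed Riemannian manifold $M$ with normalized volume $\mu$, and $V$ is a smooth divergence-free vector field with flow $\Phi_t$. The state $z(t)$ lies in $\X=L^2(M;\R^N)$ and the control $u(t)$ in $\mathbb U=L^2(M;\R^{N'})$. The matrices $C$ and $B$ are bounded Borel functions, $\beta>0$, and $0=\lambda_0<\theta_1<\lambda_1<\dots<\lambda_n<\theta_{n+1}=b$.

Let $\tau(x)$ be the minimal time in which the linear part can be controlled along the characteristic that ends at $x$. Suppose that the Gramians are invertible, as in \cite{KSAD}. We prove that \eqref{sys} is totally controllable for every bounded Borel $F$ that is Lipschitz in the state, and for all admissible data, if and only if
\begin{equation}\label{O}\tag{O}
\text{for almost every $x$, the set $\{\Phi_{k\beta}x:k\in\Z\}$ is finite or meets $\{\tau<\beta\}$.}
\end{equation}
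The result includes the case $n=0$, $\nu=0$ of exact controllability, which carries the whole difficulty. For scalar equations \eqref{O} always holds, so no smallness is needed. On the circle $\R/\Z$ with unit speed it says that $\beta$ is rational or $\beta>\inf\tau$. When \eqref{O} fails, the obstruction is one of measurability: the problem can be solved on each orbit, but for a suitable $F$ the solutions cannot be assembled into a measurable control. In the general converse this $F$ is only Borel in $(t,x)$. On the circle we also give a smooth autonomous example with a smooth unreachable target.

We use ideas from two other subjects. Ochs and Oseledets \cite{OO} discovered that random interval maps may have no measurable invariant point (see also \cite{Po}), and Lemma \ref{graph} is a version of their observation. Simon \cite{Si} used a similar obstruction for Bayesian games. Hellman and Levy \cite{HL} related the existence of measurable equilibria to the possibility of solving such a game class by class.

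Section \ref{pre} contains the assumptions and two lemmas. The criterion is proved in Section \ref{main}. Section \ref{mem} treats integro-differential systems, and Section \ref{app} gives the examples.

\section{Preliminaries}\label{pre}

For $s\in\R$, define the matrix $P(s,x)$ by
$$\partial_sP(s,x)=P(s,x)C(\Phi_{-s}x),\qquad P(0,x)=I.$$
Then $P(\sigma+s,x)=P(\sigma,x)P(s,\Phi_{-\sigma}x)$ and $\|P(s,x)^{\pm1}\|\le e^{|s|\sup\|C\|}$. The operator $-V\cdot\nabla+C$ generates on $\X$ the $C_0$-group $(\T(s)v)(x)=P(s,x)v(\Phi_{-s}x)$. Put
$$G(s,x)=P(s,x)B(\Phi_{-s}x),\qquad W(\ell,x)=\int_0^\ell G(s,x)G(s,x)^{\top}ds.$$
The cocycle identity for $P$ gives
\begin{equation}\label{shift}
\int_\sigma^{\sigma+\ell}G(s,x)G(s,x)^\top ds=P(\sigma,x)W(\ell,\Phi_{-\sigma}x)P(\sigma,x)^\top .
\end{equation}
We call $[\lambda_j,\theta_{j+1}]$ an \emph{active interval} and write $\ell_j$ for its length. Since $\Phi$ preserves $\mu$, the Gramian
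$\Gamma_j=\int_0^{\ell_j}\T(s)BB^*\T(s)^*ds$
is multiplication by $W(\ell_j,\cdot)$. The \emph{local control time} is
$$\tau(x)=\inf\{\ell>0:\det W(\ell,x)>0\}.$$
As $W$ is continuous and nondecreasing in $\ell$, we have $\{\tau<\ell\}=\{\det W(\ell,\cdot)>0\}$.

\begin{Ass}\leavevmode
\begin{enumerate}
\item[(H1)] Each $\Gamma_j$ has a bounded inverse. That is, for some $\delta>0$, we have $W(\ell_j,x)\ge\delta I$ for almost every $x$ and $j=0,\dots,n$.
\item[(H2)] The function $F:[0,b]\times M\times\R^N\times\R^N\to\R^N$ is bounded and Borel. It is Lipschitz in its last two variables, uniformly in $(t,x)$.
\item[(H3)] We have $\phi\in C([-\beta,0];\X)$ and $\nu_j(\cdot,v)\in C([\theta_j,\lambda_j];\X)$ for each $v\in\X$. The map $\nu:\X^{n+1}\to\X$ is arbitrary.
\end{enumerate}
\end{Ass}

\begin{definition}\label{mild}
A \emph{mild solution} of \eqref{sys} is a function $z:[-\beta,b]\to\X$ that satisfies the last three relations of \eqref{sys}, is continuous on each active interval, and there satisfies
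$$z(t)=\T(t-\lambda_j)z(\lambda_j)+\int_{\lambda_j}^t\T(t-r)[Bu(r)+f(r)]\,dr,$$
where $f$ is the nonlinear term evaluated on $z$.
\end{definition}

\begin{definition}\label{total}
The system is \emph{totally controllable} if for all $\zeta_0,\dots,\zeta_n\in\X$ there are $u\in L^2(0,b;\mathbb U)$ and a mild solution with $z(\theta_{j+1})=\zeta_j$ for $j=0,\dots,n$.
\end{definition}

\begin{rem}
Assumption (H1) is already necessary when $F$, $\nu$ and the $\nu_j$ vanish.
\end{rem}

Let $[\lambda,\theta]$ be an active interval of length $\ell$. We label each characteristic by its final position and count time backwards:
$$(Z,U,H)(s,x)=(z,u,f)(\theta-s,\Phi_{-s}x).$$
This change of variables preserves measure. Applying $\T(s)$ to the formula for $z(\theta-s)$ shows that the formula is equivalent to
\begin{equation}\label{fw}
P(s,x)Z(s,x)=(\T(\ell)z(\lambda))(x)+\int_s^\ell[GU+PH](r,x)\,dr,\qquad 0\le s\le\ell .
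\end{equation}
We always take the representative of $Z$ for which, for almost every $x$, this holds for all $s$. In particular,
\begin{equation}\label{bw}
P(s,x)Z(s,x)=z(\theta,x)-\int_0^s[GU+PH](r,x)\,dr .
\end{equation}

An automorphism is \emph{aperiodic} if almost every orbit is infinite. We use three standard facts.
\begin{enumerate}
\item[(T1)] (Rokhlin's lemma \cite{Ha}.) Let $S$ be an aperiodic measure-preserving automorphism of a standard probability space. For all $k\ge1$ and $\varepsilon>0$ there is a set $Q$ such that $Q,SQ,\dots,S^{k-1}Q$ are disjoint and have total measure greater than $1-\varepsilon$. Adding the complement of this tower to $Q$ gives sets of arbitrarily small measure that meet every orbit.
\item[(T2)] Let $\mathcal B$ be a nonempty closed convex subset of a separable Hilbert space, and let $Y$ be a standard finite measure space. Suppose that each $\mathcal N_y:\mathcal B\to\mathcal B$, $y\in Y$, is continuous with relatively compact range, and that $y\mapsto\mathcal N_yh$ is Borel for each $h$. Then there is a Borel map $y\mapsto h_y$ with $\mathcal N_yh_y=h_y$ almost everywhere. This is Schauder's theorem followed by the Jankov--von Neumann selection theorem \cite[Theorem 18.1]{Ke}.
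\item[(T3)] A measurable measure-preserving flow without periodic points on a standard finite measure space has, for every $d>0$ and up to a null set, a Borel cross-section $\Sigma$ with return time $R:\Sigma\to[d,2d]$. The return map is aperiodic and preserves a finite measure $m$. The invariant measure of the flow is $dm(y)\,d\xi$ in the coordinates $\Phi_\xi y$, $0\le\xi<R(y)$. This is the Ambrose--Kakutani theorem \cite{AK}; the bounds on $R$ come from thinning out a cross-section and then subdividing its gaps.
\end{enumerate}

The first lemma shows that the borderline case $\tau=\beta$ is negligible.

\begin{lemma}\label{level}
For all $\beta,\varepsilon>0$, we have $\mu\{\beta\le\tau\le\beta+\varepsilon\}\le N\varepsilon/\beta$.
\end{lemma}

\begin{proof}
Fix $x$, and let $\mathcal R(\sigma,\sigma')$ be the range of $\int_\sigma^{\sigma'}GG^\top(s,x)\,ds$. By \eqref{shift},
$$\sigma+\tau(\Phi_{-\sigma}x)=\inf\{\sigma'>\sigma:\mathcal R(\sigma,\sigma')=\R^N\}.$$
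Consider those $\sigma\in(0,\beta)$ for which $\tau(\Phi_{-\sigma}x)\ge\beta$. For them $\mathcal R(\sigma,\beta)$ is a proper subspace, and the infimum equals
$$\inf\{\sigma'>\beta:\mathcal R(\sigma,\beta)+\mathcal R(\beta,\sigma')=\R^N\}.$$
The proper subspaces $\mathcal R(\sigma,\beta)$ are nested, so there are at most $N$ of them. Hence $\sigma+\tau(\Phi_{-\sigma}x)$ takes at most $N$ values on these $\sigma$. It follows that the set $\{\sigma\in(0,\beta):\beta\le\tau(\Phi_{-\sigma}x)\le\beta+\varepsilon\}$ has length at most $N\varepsilon$. Integrate in $x$ and use the invariance of $\mu$.
\end{proof}

\begin{lemma}\label{graph}
Let $S$ be an aperiodic measure-preserving automorphism of a standard probability space $(K,m)$. There is a Borel family of $e^2$-Lipschitz maps $g_x:\R\to[-1,1]$, $x\in K$, such that no measurable $c:K\to\R$ satisfies $c(x)=g_x(c(Sx))$ almost everywhere.
\end{lemma}

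\begin{proof}
{\bf Step 1:} Let $(\mathbb Y,\gamma)$ be either $(\{-1,1\},\,y\mapsto-y)$ or $(\R,\,y\mapsto y+1)$, and let $a:K\to\{-1,1\}$ be Borel. We claim that for some Borel set $A$ the equation
\begin{equation}\label{cob}
y(x)=\gamma^{\one_A(x)}\big(a(x)y(Sx)\big)\quad\text{almost everywhere}
\end{equation}
has no measurable solution $y:K\to\mathbb Y$.

Suppose otherwise. Let $(y_i)$ be a sequence that is dense, for convergence in measure, among the measurable maps $K\to\mathbb Y$. Let $\mathcal A_i$ consist of the sets $A$ for which \eqref{cob} has a solution with $m\{|y-y_i|\ge\frac14\}<\frac1{10}$. The measure algebra is complete for the distance $m(A\triangle A')$. By Baire's theorem, the closure of some $\mathcal A_i$ contains a ball, with centre $A_0$ and radius $r$, say.

Take an integer $k$ with $1/(2k)<r$. By (T1) there is a set $Q$ such that the sets $S^lQ$, $-k<l\le k$, are disjoint with total measure greater than $\frac12$. Both $A_0$ and $A_0\triangle Q$ lie in the ball. Hence there are $A,A'\in\mathcal A_i$ with
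$$m\big((A\triangle A')\triangle Q\big)<\frac1{20k}.$$
Let $y,y'$ be the corresponding solutions and $\Delta=|y-y'|$. Then $m\{\Delta\ge\frac12\}<\frac15$.

By \eqref{cob}, $\Delta(x)=\Delta(Sx)$ off $A\triangle A'$, and $\Delta(x)+\Delta(Sx)\ge1$ on $A\triangle A'$. Consider the columns $\{S^lx:-k<l\le k\}$, $x\in Q$, that meet $A\triangle A'$ exactly in $x$. Their union has measure greater than $\frac12-\frac1{10}$. On such a column $\Delta$ is constant for $l\le0$ and constant for $l>0$, and one of the two constants is at least $\frac12$. Thus $m\{\Delta\ge\frac12\}>\frac15$, a contradiction.

{\bf Step 2:} The first case of the claim gives a Borel function $a:K\to\{-1,1\}$ such that $y=a\cdot(y\circ S)$ has no $\{-1,1\}$-valued measurable solution on $K$. The invariant sets on which it has such a solution are closed under countable unions. Remove one of maximal measure. This leaves an invariant set $K'$ of positive measure, no invariant subset of which carries a solution unless it is null.

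Apply the second case of the claim on $K'$, with this $a$, to obtain a set $A$. Put $g_x=0$ for $x\notin K'$. For $x\in K'$ put
$$g_x(c)=\begin{cases}\tanh\big(a(x)\operatorname{artanh}c+\one_A(x)\big),&|c|<1,\\ a(x)\operatorname{sign}c,&|c|\ge1.\end{cases}$$
On $[-1,1]$ this is a M\"obius map whose derivative is at most $e^2$ in modulus. Suppose that $c(x)=g_x(c(Sx))$ almost everywhere. The set $K'\cap\{|c|=1\}$ is invariant up to a null set, and $c=a\cdot(c\circ S)$ on it. So it is null. Then $\operatorname{artanh}c$ solves \eqref{cob} on $K'$, which is impossible.
\end{proof}

\section{Total Controllability}\label{main}

In this section $S=\Phi_\beta$. The delay makes the characteristic that ends at $x$ depend on the one that ends at $Sx$. We show that this chain of dependence can be cut wherever $\tau<\beta$, and that an infinite uncut chain can carry the maps of Lemma \ref{graph}.

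\begin{theorem}\label{thm1}
Assume {\rm(H1)}.
\begin{enumerate}
\item[(i)] If \eqref{O} holds, then \eqref{sys} is totally controllable for all $F,\phi,\nu_j,\nu$ satisfying {\rm(H2)} and {\rm(H3)}.
\item[(ii)] If \eqref{O} fails, then there is an $F$ satisfying {\rm(H2)} such that no mild solution of \eqref{sys}, for any data and any control, has $z(b)=0$. This $F$ is independent of the undelayed state, and $\sup|F|$ can be taken arbitrarily small.
\end{enumerate}
\end{theorem}

\begin{proof}
{\bf Step 1: Reduction to one interval.} For (i), it suffices to steer any state $z(\lambda)=v$, with any piecewise continuous history, to any target $z(\theta)=\zeta$ on one active interval $[\lambda,\theta]$. Indeed, we can then start from $z(0)=\phi(0)+\nu(\zeta_0,\dots,\zeta_n)$ and treat the active intervals in order, filling the gaps with $\nu_j(t,\zeta_{j-1})$. The nonlocal condition holds because all targets are met.

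Choose Borel representatives of the data. The history prescribes $Z(s,x)$ for $\ell<s\le\ell+\beta$. Since $z(\theta-s-\beta,\Phi_{-s}x)=Z(s+\beta,Sx)$, the equation consists of \eqref{fw} and
\begin{equation}\label{H}
H(s,x)=F\big(\theta-s,\Phi_{-s}x,Z(s,x),Z(s+\beta,Sx)\big),\qquad 0\le s\le\ell .
\end{equation}
We discard $S$-invariant null sets without further comment. The control
\begin{equation}\label{U0}
U^0(s,x)=G(s,x)^\top W(\ell,x)^{-1}\big(\zeta-\T(\ell)v\big)(x)
\end{equation}
is square integrable by (H1), and it steers the linear system to $\zeta$. Let $Z^0$ be the solution of the \emph{nonlinear} equations \eqref{fw}, \eqref{H} with $U=U^0$. It is obtained for every $x$ by solving a Lipschitz Volterra equation on $[\ell-\beta,\ell]$, then on $[\ell-2\beta,\ell-\beta]$, and so on down to $s=0$. Picard iteration shows that $Z^0$ is Borel. Put $c_1=\ell e^{\ell\sup\|C\|}\sup|F|$.

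{\bf Step 2: Corrections on variable windows.} We prove the following claim.

\emph{Let $E\subset M$ be a Borel set such that almost every $S$-orbit is finite or meets $E$. Let $\omega:M\to[0,\ell]$ be Borel, with}
\begin{equation}\label{stair}
\omega(S^ky)\le(k+1)\beta\qquad(y\in E,\ k\ge0).
\end{equation}
\emph{Suppose that $W(\omega(x),x)$ is invertible almost everywhere on $D=\{\omega>0\}$, and that
$$\mathcal I=\int_D\|W(\omega(x),x)^{-1}\|\,d\mu<\infty .$$
Then there is a control with $\|U-U^0\|_{L^2}^2\le c_1^2\,\mathcal I$ for which, almost everywhere, $z(\theta)=\zeta$ on $D$ and $|z(\theta)-\zeta|\le c_1$ on $M$.}

For a source $H(\cdot,x)$ bounded by $\sup|F|$, let $E_H(x)=\int_0^\ell PH(r,x)\,dr$, so that $|E_H|\le c_1$. For $x\in D$ put
\begin{equation}\label{U}
U(s,x)=U^0(s,x)-\one_{\{s\le\omega(x)\}}\,G(s,x)^\top W(\omega(x),x)^{-1}E_H(x),
\end{equation}
and put $U=U^0$ off $D$. Then \eqref{fw} gives $Z(0,x)=\zeta(x)$ on $D$ and $Z(0,x)=\zeta(x)+E_H(x)$ off $D$. On $D$ we also have
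$$\int_0^\ell|U-U^0|^2(s,x)\,ds=E_H(x)^\top W(\omega(x),x)^{-1}E_H(x).$$
So it remains to find a measurable $H$ for which \eqref{fw}, \eqref{H} and \eqref{U} hold together.

By Poincar\'e's recurrence theorem, we may assume that an orbit which meets $E$ returns to $E$ infinitely often in both directions. Let $Y_0$ be a Borel set that contains exactly one point of each finite orbit missing $E$, for instance the least point in a Borel ordering of $M$. For $y\in E$ let $p(y)$ be the first return time to $E$. For $y\in Y_0$ let $p(y)$ be the period. The finite blocks $\{y,Sy,\dots,S^{p(y)-1}y\}$, $y\in E\cup Y_0$, partition $M$.

Fix $y$ and write $p=p(y)$. Let $\mathcal B_p$ be the set of $(H_0,\dots,H_{p-1})\in L^2(0,\ell;\R^N)^p$ with $|H_k|\le\sup|F|$ almost everywhere. For $k<p$, let $Z_k$ be given by \eqref{U} and \eqref{fw} at the point $S^ky$ with source $H_k$, and extend it by the history. Close the block by setting
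$$Z_p=Z^0(\cdot,S^py)\ \text{ if }y\in E,\qquad Z_p=Z_0\ \text{ if }y\in Y_0 .$$
Define $\mathcal N_y:\mathcal B_p\to\mathcal B_p$ by
$$(\mathcal N_yH)_k(s)=F\big(\theta-s,\Phi_{-s}S^ky,Z_k(s),Z_{k+1}(s+\beta)\big).$$
The maps $H_k\mapsto Z_k|_{[0,\ell]}$ are affine and continuous into $C([0,\ell];\R^N)$. For fixed $y$, their ranges are uniformly bounded and uniformly Lipschitz. By (H2) and the Arzel\`a--Ascoli theorem, $\mathcal N_y$ is continuous with relatively compact range. It is Borel in $y$ by Fubini's theorem. Applying (T2) on each set $\{y:p(y)=p\}$, we obtain jointly measurable functions $H,U,Z$.

These functions satisfy \eqref{H}, except that $Z^0(s+\beta,Sx)$ stands in place of $Z(s+\beta,Sx)$ when $Sx\in E$. To remove the exception, we show that for $y\in E$ and $k\ge0$,
\begin{equation}\label{cut}
Z(s,S^ky)=Z^0(s,S^ky)\qquad\text{whenever }(k+1)\beta\le s\le\ell+\beta .
\end{equation}
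If $(k+1)\beta>\ell$, both sides are the history. Otherwise, assume \eqref{cut} for $k+1$. By \eqref{stair}, $U(s,S^ky)=U^0(s,S^ky)$ for $s>(k+1)\beta$. For these $s$, the delayed argument used at $S^ky$ is $Z^0(s+\beta,S^{k+1}y)$. This holds by construction if $S^{k+1}y\in E$, and by the induction hypothesis if not. Thus both sides of \eqref{cut} solve the same Lipschitz Volterra equation on $[(k+1)\beta,\ell]$, and they agree. Downward induction proves \eqref{cut}. Its case $k=0$ removes the exception, and the claim follows.

{\bf Step 3: Choice of the cuts.} Assume \eqref{O}. The function $\|W(\beta,\cdot)^{-1}\|$ is finite on $\{\tau<\beta\}$ but need not be integrable there, so we cut only on a sparse subset. For $i\ge1$ let
$$A_i=\{x:\text{the orbit of $x$ is infinite},\ \tau(x)<\beta,\ \|W(\beta,x)^{-1}\|\le i\},$$
and let $A_0=\emptyset$. Let $A_i'$ be the set of points of $A_i$ whose orbit misses $A_{i-1}$. If $\mu(A_i')>0$, the first return map of $S$ to $A_i'$ is aperiodic and preserves $\mu$. By (T1) there is a set $E_i\subset A_i'$ with $\mu(E_i)\le2^{-i}$ that meets the orbit of almost every point of $A_i'$. If $\mu(A_i')=0$, take $E_i=\emptyset$.

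Put $E=\bigcup_iE_i$. By \eqref{O}, almost every orbit is finite or meets $E$. Moreover,
$$\int_E\|W(\beta,x)^{-1}\|\,d\mu\le\sum_i i2^{-i}=2 .$$
Let $k(x)=\inf\{k\ge0:S^{-k}x\in E\}\in[0,\infty]$ and $\omega(x)=\min\{\ell,(k(x)+1)\beta\}$. Then \eqref{stair} holds and $D=M$. By \eqref{shift},
$$W((k+1)\beta,S^ky)\ge P(k\beta,S^ky)\,W(\beta,y)\,P(k\beta,S^ky)^\top .$$
Hence $W(\omega(x),x)$ is invertible almost everywhere, and
$$\mathcal I\le\delta^{-1}+2(\ell/\beta)\,e^{2\ell\sup\|C\|}<\infty .$$
Step 2 now proves (i).

{\bf Step 4: An uncontrolled direction.} Assume that \eqref{O} fails, and work on the last active interval, so that $\theta=b$ and $\ell=\ell_n$. The points whose orbit is infinite and contained in $\{\tau\ge\beta\}$ form an invariant Borel set $K$ of positive measure. By (H1) and Lemma \ref{level}, we may assume that $\beta<\tau<\ell$ on $K$. Put
$$d(x)=\min\{\tau(x)-\beta,\beta\},\qquad x\in K .$$
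Lemma \ref{level} also gives $\log d\in L^1(K)$. By Birkhoff's theorem, after replacing $K$ by an invariant subset of positive measure, there is a constant $L$ such that the averages of $\log(Ld)$ along every forward orbit in $K$ have a positive limit. Then
$$\rho(x)=\inf_{k\ge0}\ \prod_{i=1}^kL\,d(S^ix)$$
satisfies
\begin{equation}\label{rho}
0<\rho(x)\le1,\qquad \rho(x)\le L\,d(Sx)\,\rho(Sx).
\end{equation}
Since $\beta+d(x)\le\tau(x)$, the matrix $W(\beta+d(x),x)$ is singular. Choose a Borel unit vector $\psi(x)$ in its kernel. Then
\begin{equation}\label{blind}
\psi(x)^\top G(s,x)=0\quad\text{for almost every }s\in[0,\beta+d(x)].
\end{equation}

{\bf Step 5: The nonlinearity.} Let $g_x$ be given by Lemma \ref{graph} for $S$ on $K$. For $x\in K$ and $0\le s\le d(Sx)$, define
$$F(b-s,\Phi_{-s}x,z,z')=-\frac{\rho(x)}{d(Sx)}\;g_x\!\left(\frac{\psi(Sx)^\top P(s+\beta,Sx)z'}{\rho(Sx)}\right)P(s,x)^{-1}\psi(x).$$
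Let $F=0$ at all other points of $[0,b]\times M$. By \eqref{rho}, $F$ is bounded and uniformly Lipschitz in $z'$, so (H2) holds. Multiplying $\rho$ by a small constant preserves \eqref{rho} and makes $\sup|F|$ as small as we wish.

Suppose that a mild solution has $z(b)=0$. By \eqref{bw} and \eqref{blind}, for almost every $x\in K$,
$$\psi(x)^\top P(s,x)Z(s,x)=-\int_0^s\psi(x)^\top P(r,x)H(r,x)\,dr,\qquad0\le s\le\beta+d(x).$$
The source $H(r,x)$ vanishes for $r>d(Sx)$, and $d(Sx)\le\beta$. So the left side is constant for $s\in[\beta,\beta+d(x)]$. Write this constant as $\rho(x)c(x)$, where $c$ is measurable. The same statement at $Sx$ shows that the argument of $g_x$ in $H(r,x)$ equals $c(Sx)$ for $0\le r\le d(Sx)$. Therefore
$$\rho(x)c(x)=\int_0^{d(Sx)}\frac{\rho(x)}{d(Sx)}\,g_x(c(Sx))\,dr=\rho(x)\,g_x(c(Sx)).$$
This contradicts Lemma \ref{graph} and proves (ii).
\end{proof}

Without \eqref{O}, a single target can still be met outside an arbitrarily small set, at bounded cost.

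\begin{cor}\label{near}
Assume {\rm(H1)--(H3)}, $n=0$ and $\nu=0$. For every $\zeta\in\X$ there is a constant $c$ with the following property. For each $\varepsilon>0$, some control of norm at most $c$ gives $\mu\{z(b)\ne\zeta\}<\varepsilon$ and $|z(b)-\zeta|\le c$ almost everywhere.
\end{cor}

\begin{proof}
By (T1), choose a set $E$ with $\mu(E)<\varepsilon\beta/b$ that meets almost every infinite orbit. Let $\omega=0$ on the union of the sets $S^kE$ with $k\ge0$ and $(k+1)\beta<b$, and let $\omega=b$ elsewhere. The claim of Step 2 applies with $\mathcal I\le\delta^{-1}$.
\end{proof}

\begin{rem}
For $n=0$ and $\nu=0$, the unreachable target in Theorem \ref{thm1}(ii) is thus a limit of states reached with uniformly bounded controls. This cannot happen for a linear system, by weak compactness. Also, the map of Step 2 can be defined on a whole orbit, with $\omega=\ell$, and the Schauder--Tychonoff theorem gives it a fixed point. So only measurability across orbits fails.
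\end{rem}

\section{Total Controllability of Integro-Differential Systems}\label{mem}

The second class studied in \cite{KSAD} has distributed memory. We consider the system \eqref{sys} with its first line replaced by
\begin{equation}\label{sys2}
\begin{aligned}
\partial_tz+V\cdot\nabla z&=C(x)z+B(x)u+F\big(t,x,(\mathcal Mz)(t,x)\big),\\
(\mathcal Mz)(t,x)&=\int_{-\beta}^t\kappa(t-r)\,q(r,x,z(r,x))\,dr .
\end{aligned}
\end{equation}
Definitions \ref{mild} and \ref{total} are unchanged.

\begin{Ass}\leavevmode
\begin{enumerate}
\item[(A1)] The scalar kernel $\kappa$ belongs to $L^1(0,b+\beta)$.
\item[(A2)] The functions $F,q:[-\beta,b]\times M\times\R^N\to\R^N$ are bounded and Borel. They are Lipschitz in the last variable, uniformly in $(t,x)$.
\end{enumerate}
\end{Ass}

The term $\int_0^t\kappa(t-r)q(r,x,z(r-\beta,x))\,dr$ in the example of \cite{KSAD} has this form. One shifts $\kappa$ and $q$ in time and takes for $F$ a truncation of the identity. Memory couples all characteristics on a flow line, so the flow lines take the place of the orbits of $\Phi_\beta$.

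\begin{theorem}\label{thm2}
Assume {\rm(H1)} and that $V$ has no zeros.
\begin{enumerate}
\item[(i)] If almost every point lies on a closed flow line, then \eqref{sys2} is totally controllable whenever {\rm(A1)}, {\rm(A2)} and {\rm(H3)} hold.
\item[(ii)] Suppose that $\tau\ge\tau_0>0$ almost everywhere and that the non-closed flow lines have positive measure. Then, for $\kappa\equiv1$, there are $F$ and $q$ satisfying {\rm(A2)} such that no mild solution, for any data and any control, has $z(b)=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
{\bf Step 1: Reduction to a circle.} As before, it suffices for (i) to treat one active interval $[\lambda,\theta]$. The part of $\mathcal Mz$ that comes from times before $\lambda$ is then a given bounded function.

Embed $M$ in a Euclidean space, and let $Y$ consist of the lexicographically least points of the closed flow lines. Let $\Pi(y)$ be the period of $y\in Y$. The map $(y,\xi)\mapsto\Phi_{\xi\Pi(y)}y$ is a Borel isomorphism of $Y\times\R/\Z$ onto a set of full measure. By invariance, $\mu$ corresponds to the product of a measure on $Y$ with Lebesgue measure. The problem thus splits into a measurable family of problems on a circle. For almost every $y$, the data are square integrable on the circle and (H1) holds there.

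Fix such a $y$. Let $\mathcal B$ be the set of $f\in L^2((\lambda,\theta)\times\R/\Z;\R^N)$ with $|f|\le\sup|F|$. Let $z_f$ solve the linear equation with source $f$ and the control \eqref{U} with $\omega\equiv\ell$, so that $z_f(\theta)=\zeta$. Then $\mathcal N_yf=F(\cdot,\cdot,\mathcal Mz_f)$ is a continuous map of $\mathcal B$ into itself, and it is Borel in $y$.

{\bf Step 2: Compactness.} Let $q_f(t,x)=q(t,x,z_f(t,x))$, extended by zero for $t\notin(\lambda,\theta)$. In characteristic coordinates write $Z_f=Z_*+Y_f$, where $Z_*$ corresponds to $f=0$. By \eqref{fw} and (H1), $Y_f$ is bounded and Lipschitz in $s$, with a constant $c$ independent of $f$ and $x$. In these coordinates $q_f$ equals $\tilde q(s,x,Y_f(s,x))$, where
$$\tilde q(s,x,w)=q(\theta-s,\Phi_{-s}x,Z_*(s,x)+w).$$
For $s,s+h\in(0,\ell)$, its increment from $s$ to $s+h$ is at most
$$c\operatorname{Lip}(q)|h|+\sup_{|w|\le c}|\tilde q(s+h,x,w)-\tilde q(s,x,w)| .$$
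The supremum tends to zero in $L^2$ as $h\to0$. Indeed, this is true for each $w$, and the Lipschitz bound reduces the supremum to a finite net of values $w$. The boundary strips of width $|h|$ contribute $O(|h|^{1/2})$, since $q$ is bounded.

So the family $\{q_f\}$ is equicontinuous in $L^2$ under the translations $(t,x)\mapsto(t+h,\Phi_hx)$. Extend $\kappa$ by zero. The time convolutions $\kappa*q_f$ inherit this equicontinuity. They are also equicontinuous under $(t,x)\mapsto(t+h,x)$, because $\|\kappa(\cdot+h)-\kappa\|_{L^1}\to0$. These two directions span all translations of $\R\times\R/\Z$. The functions $\kappa*q_f$ are uniformly bounded and have a common compact support. By the Kolmogorov--Riesz theorem they form a relatively compact set, and so does $\mathcal N_y(\mathcal B)$.

Now (T2) gives a measurable family of fixed points. The resulting control differs from \eqref{U0} by a bounded function, so it is square integrable on $[\lambda,\theta]\times M$. This proves (i).

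{\bf Step 3: Construction for (ii).} Fix $0<d\le\tau_0/6$, and put $\varepsilon=d/3$ and $t_0=b-3d$. By (H1), $\tau_0<\ell_n$, so $t_0>\lambda_n$. Apply (T3) to the union of the non-closed flow lines. We obtain a cross-section $\Sigma$, a return time $R\in[d,2d]$ and a return map, which we now call $S$. Let $g_y$, $y\in\Sigma$, be given by Lemma \ref{graph}.

For almost every $y\in\Sigma$ there is $\xi_0\in(4d,5d)$ with $\tau(\Phi_{\xi_0}y)\ge6d$. By \eqref{shift}, the matrix $\int_{-4d}^dGG^\top(s,y)\,ds$ is then singular. Choose a Borel unit vector $\psi(y)$ in its kernel, so that
\begin{equation}\label{blind2}
\psi(y)^\top P(-\xi,y)B(\Phi_\xi y)=0\quad\text{for almost every }\xi\in[-d,4d].
\end{equation}
Define the \emph{packet} of $y$ to be
$$\{(t,\Phi_\xi y):t_0\le t\le b,\ |\xi-(t-t_0)|\le\varepsilon\}.$$
It is a union of characteristics, and $\xi\in[-d,4d]$ on it. Different packets are disjoint, since $2\varepsilon<d$.

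Let $\operatorname{sat}$ denote truncation to $[-1,1]$, and let $\mathbf e$ be a fixed unit vector of $\R^N$. For $t_0\le t\le t_0+\varepsilon$ and $0\le\xi\le\varepsilon$, put
$$q(t,\Phi_\xi y,z)=\varepsilon^{-1}\operatorname{sat}\big(\psi(y)^\top P(-\xi,y)z\big)\,\mathbf e .$$
These points lie in the packet of $y$. At the points of that packet with $R(y)\le\xi\le R(y)+\varepsilon$, put
$$F(t,\Phi_\xi y,w)=-\varepsilon^{-1}g_y(\mathbf e^\top w)\,P(-\xi,y)^{-1}\psi(y).$$
Let $q$ and $F$ vanish elsewhere. Then (A2) holds. Every characteristic of the packet crosses the whole range $R(y)\le\xi\le R(y)+\varepsilon$, and does so at times in $[t_0+2\varepsilon,b)$.

{\bf Step 4: The contradiction.} Suppose that a mild solution has $z(b)=0$. Since $\kappa\equiv1$, the function $\mathfrak m(x)=\mathbf e^\top(\mathcal Mz)(t,x)$ does not depend on $t\ge t_0+\varepsilon$. Along a characteristic in the packet of $y$, consider
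$$\psi(y)^\top P(-\xi,y)\,z(t,\Phi_\xi y).$$
By \eqref{blind2}, its derivative is $\psi(y)^\top P(-\xi,y)F$, and it vanishes at $t=b$. So for almost every $y$, on almost every characteristic of the packet, its value for $t\in[t_0,t_0+\varepsilon]$ is
$$c(y):=\frac1\varepsilon\int_0^\varepsilon g_y\big(\mathfrak m(\Phi_\xi Sy)\big)\,d\xi\in[-1,1].$$
The definition of $q$ now gives $\mathfrak m(\Phi_\xi y)=c(y)$ for almost every $\xi\in[0,\varepsilon]$. Using this at $Sy$, we get $c(y)=g_y(c(Sy))$ almost everywhere. This contradicts Lemma \ref{graph}.
\end{proof}

\section{Application}\label{app}

\begin{Ex}
Assume (H1). We evaluate the criteria in four situations.

\textbf{Case 1:} Suppose that each $B(x)$ is either zero or surjective, as it is when $N=1$. Take $k$ with $k\beta\ge\ell_0$. For almost every $x$, the matrix $W(\ell_0,\Phi_{k\beta}x)$ is nonzero. Hence $B(\Phi_sx)$ is surjective for $s$ in a set of positive length in some interval $[(i-1)\beta,i\beta]$, and then $\tau(\Phi_{i\beta}x)<\beta$. Thus \eqref{O} holds for every flow and every delay. In particular, the equation
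$$\partial_tz=\partial_xz+\one_{\mathcal O}(x)u+k_0\sin z(t-\beta,x),\qquad x\in\R/\pi\Z,$$
is totally controllable for all $k_0\in\R$, all $\beta>0$ and every nonempty open set $\mathcal O$, provided that (H3) holds and $\ell_j\ge\pi$ for all $j$. This is the periodic form of the model in \cite{KSAD}. With the zero inflow condition on $(0,\pi)$ and $B=I$ used there, the Gramian is multiplication by $\min\{\ell_j,\pi-x\}$, which has no bounded inverse.

\textbf{Case 2:} Let $M=\R/\Z$ and $V=\partial_x$. By \eqref{shift}, the set $\{\tau<\beta\}$ is open. The orbits of $\Phi_\beta$ are finite for rational $\beta$ and dense otherwise. So \eqref{O} holds if and only if $\beta$ is rational or $\beta>\inf\tau$. By Theorem \ref{thm2}(i), the system \eqref{sys2} needs no such condition.

\textbf{Case 3:} Let $\Phi$ be weakly mixing, for example the geodesic flow on the unit tangent bundle of a closed hyperbolic surface. Then every $\Phi_\beta$ is ergodic and aperiodic. So \eqref{O} holds if and only if $\beta>\operatorname{ess\,inf}\tau$.

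\textbf{Case 4:} Let $M=\R^2/\Z^2$, $V=(1,\alpha)$ with $\alpha$ irrational, $N=2$ and $C=0$. Let $B=\operatorname{diag}(\one_{\mathcal O_1}(x_1),\one_{\mathcal O_2}(x_1))$, where $\mathcal O_1,\mathcal O_2$ are nonempty open arcs at positive distance, and let all $\ell_j\ge1$. Then (H1) holds and $\tau\ge\operatorname{dist}(\mathcal O_1,\mathcal O_2)$, so Theorem \ref{thm2}(ii) applies.

Take $3d\le\beta$ in its proof. The nonlinear term is then a bounded function of $t$ and of the history on $[t-\beta,t]$. By Minkowski's inequality it is Lipschitz for the history norm $\beta^{-1}\int_{-\beta}^0\|\cdot\|_\X$ of \cite{KSAD}. It is continuous in $t$, because translations are continuous in $L^1$ and the time sections of the packets vary continuously in measure. With $\nu=0$ and $\nu_j=0$, all five standing hypotheses of \cite{KSAD} hold. So the smallness condition in \cite[Theorem 3.1]{KSAD} cannot simply be omitted, even for transport systems with spatially local nonlinearities.
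\end{Ex}

\begin{Ex}\label{ex2}
We show that the dichotomy of Case 2 occurs for a single smooth autonomous equation. Let $M=\R/\Z$ and $e(x)=e^{2\pi ix}$. Choose the following smooth functions.
\begin{itemize}
\item A real function $\gamma_1\not\equiv0$ supported in $[0,\frac1{20}]$, and $\gamma_2(x)=\gamma_1(x-\frac12)$.
\item Real functions $\chi_1,\chi_2$ with $\chi_1+\chi_2=1$, such that $\chi_1=0$ on $[-\frac25,\frac1{20}]$ and $\chi_2=0$ on $[\frac1{10},\frac{11}{20}]$. These two arcs are disjoint.
\item A function $a\in C_c^\infty(\mathbb C;\R)$ such that $s\mapsto a(e(s))$ is a probability density on $\R/\Z$ supported in $[\frac3{20},\frac15]$.
\item The map $J(c)=\varrho(|c|)\,c/|c|$ on $\mathbb C$, with $J(0)=0$. Here $\varrho$ is nondecreasing, $\varrho(r)=r$ on $[0,1]$, and $\varrho(r)=2$ for large $r$.
\end{itemize}
The map $h(c)=c\exp\frac1{1-|c|^2}$ is a diffeomorphism of the open unit disc onto $\mathbb C$, and it commutes with rotations. Put
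$$\Psi(c)=h^{-1}(h(c)+1)\ \text{ for }|c|<1,\qquad\Psi(c)=c\ \text{ for }|c|\ge1.$$
Then $\Psi$ is smooth. Indeed, in real coordinates it is the time-one map of the vector field
$$Dh(c)^{-1}\binom10=\exp\Big(\frac{-1}{1-|c|^2}\Big)\left(I-\frac{2cc^\top}{(1-|c|^2)^2+2|c|^2}\right)\binom10,$$
whose extension by zero outside the disc is smooth. For $(w,c)\in\mathbb C^2$ define
$$\mathcal F(x,w,c)=\Big(0,\ -a\big(w\,e(-x)\big)\,\Psi\big(wJ(c)\big)\Big)\in\mathbb C^2 .$$
Consider \eqref{sys} with unknowns $z_1,z_2\in\mathbb C^2$, so that $N=8$, and with first line
\begin{equation}\label{exp}
\partial_tz_i+\partial_xz_i=\gamma_i(x)u_i+\mathcal F\big(x,(\chi_1z_1+\chi_2z_2)(t-\beta,x)\big),\qquad i=1,2.
\end{equation}
The nonlinearity is smooth and bounded together with all its derivatives. It depends neither on $t$ nor on $\beta$.
\end{Ex}

\begin{theorem}\label{thm3}
Let $\frac1{20}\le\beta\le\frac3{20}$, let $\ell_j\ge1$ for all $j$, and assume {\rm(H3)}. The system \eqref{exp} is totally controllable if and only if $\beta$ is rational. If $\beta$ is irrational, then no mild solution has $z_1(b,x)=z_2(b,x)=(e^{2\pi ix},0)$, however long the active intervals are.
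\end{theorem}

\begin{proof}
We have $W(1,x)=\|\gamma_1\|_{L^2}^2I$, so (H1) holds. For rational $\beta$, Theorem \ref{thm1}(i) applies. Let $\beta$ be irrational, and suppose that a mild solution reaches the stated target.

{\bf Step 1:} Put $Y=(Y_1,Y_2)$, where $Y(s,x)=(\chi_1z_1+\chi_2z_2)(b-s,x-s)$. If $0\le s\le\frac25$ and $\chi_i(x-s)\ne0$, then $\gamma_i$ vanishes on $[x-s,x]$. The two equations have the same source and the same target, so \eqref{bw} gives
$$Y(s,x)=(e(x),0)-\int_0^s\mathcal F\big(x-r,Y(r+\beta,x+\beta)\big)\,dr,\qquad0\le s\le\tfrac25 .$$
Thus $Y_1(s,x)=e(x)$ on this range. For $0\le s\le\frac15$ we have $s+\beta\le\frac25$, and hence
$$Y_2(s,x)=\int_0^sa(e(r+\beta))\,\Psi\big(e(x+\beta)J(Y_2(r+\beta,x+\beta))\big)\,dr .$$
The integrand vanishes unless $r\in[\frac3{20}-\beta,\frac15-\beta]$, and this interval lies in $[0,\frac3{20}]$. So $Y_2(s,x)$ equals a measurable function $c(x)$ for all $s\in[\frac3{20},\frac15]$, and
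\begin{equation}\label{inv}
c(x)=\Psi\big(e(x+\beta)J(c(x+\beta))\big)\quad\text{almost everywhere}.
\end{equation}

{\bf Step 2:} Both $\Psi$ and $J$ preserve the open unit disc and its complement. Let $\sigma=c/|c|$ where $|c|\ge1$, and $\sigma=0$ elsewhere. By \eqref{inv}, $\sigma(x)=e(x+\beta)\sigma(x+\beta)$. All Fourier coefficients of $\sigma$ therefore have the same modulus, so $\sigma=0$. Hence $|c|<1$ almost everywhere, and $v=h\circ c$ satisfies
$$v(x)=1+e(x+\beta)v(x+\beta).$$
Iteration produces the quadratic Weyl sums, whose associated cocycle is studied in \cite{Fo}:
$$\Theta_k(x):=\sum_{l=0}^{k-1}e\Big(lx+\frac{l(l+1)}2\beta\Big)=v(x)-e\Big(kx+\frac{k(k+1)}2\beta\Big)v(x+k\beta).$$
Since $v$ is measurable and finite, $\Theta_k/\sqrt k\to0$ in measure.

{\bf Step 3:} We have $\|\Theta_k\|_{L^2}^2=k$. Write $\langle\cdot\rangle$ for the distance to $\Z$. For $0<|l|<k$, the $l$-th Fourier coefficient of $|\Theta_k|^2$ is a geometric sum with ratio $e(l\beta)$. Its modulus is at most $1/(2\langle l\beta\rangle)$.

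There are reduced fractions $p/q$, with arbitrarily large $q$, such that $|\beta-p/q|<q^{-2}$. Take $k=\lceil q/2\rceil$. For $1\le l<k$,
$$\langle l\beta\rangle\ge\langle lp/q\rangle-\frac1{2q}\ge\frac12\langle lp/q\rangle .$$
By Parseval's identity,
$$\|\Theta_k\|_{L^4}^4\le k^2+2\sum_{l=1}^{q-1}\langle l/q\rangle^{-2}\le k^2+\frac{2\pi^2}3q^2\le28k^2 .$$
The Paley--Zygmund inequality now shows that $|\Theta_k|^2\ge k/2$ on a set of measure at least $1/112$. This holds for arbitrarily large $k$, which contradicts Step 2.
\end{proof}

\end{document}
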